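# Redundant marking nearly closes the gap between the memory–surprisal tradeoffs of speakers and listeners

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Overview
2. Formal Analysis and Proofs
3. Examples Giving the Lower Bounds
4. Limits of the Results

## 1 Overview

Hahn, Degen and Futrell (2020) prove that one lower bound, the Information Locality Bound, constrains both listeners and speakers, and that it is unchanged when a language is reversed. They point out that the actual tradeoffs may differ, because the speaker knows what she intends to say. A shared lower bound cannot tell us how far apart the two tradeoffs are, or whether one language can serve both parties.

We address these questions for stationary languages with a vocabulary of at most $2^V$ words, measuring memory by the logarithm of the number of states. We allow a language to add redundant *markers*, an idealization of particles that announce what is coming. The listener pays the full surprisal of these markers. We prove the following.

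1. **A listener can nearly match any speaker.** Given a speaker with $K$ bits and $0<\varepsilon\le1$, the language can be marked so that a listener with $K+O(V\varepsilon^{-1}\log 2K)$ bits comes within $\varepsilon$ bits per word of the speaker's cross-entropy.
2. **The worst-case gaps can be determined.** Give the listener $B$ bits, where $CK\le B\le 2^{K/C}$ for an absolute constant $C$. Without markers, the gap is of order $KV/(B+V)$. With markers it is smaller by a factor of $B$, up to powers of $\log B$.
3. **The optimally marked tradeoff is exactly invariant under reversal.** In the same range of $K$ and $B$, the unmarked tradeoff can be asymmetric by order $KV/(B+V)$, and by no more.

**Earlier Work** Generators can be smaller than exact predictors (Löhr and Ay, 2009), and the size of an exact predictor depends on the direction of time (Crutchfield et al., 2009; Ellison et al., 2011). Feng and Meng (2026) determine the order of memory needed for prediction and generation for fixed positive two-state sources, with constants that depend on the source.

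Among bounds that hold uniformly over sources, the closest is the window bound of Sharan et al. (2018), which uses about $KV/\varepsilon$ bits. Marking replaces this product by a sum, up to a logarithm. Simply announcing the speaker's most likely states guarantees only a loss of $K$ bits per word (cf. Merhav and Ephraim, 1991). Bits-back coding avoids that loss, but its decoder evaluates posterior distributions given the preceding text (Townsend and Murray, 2021), which a small memory cannot in general do.

## 2 Formal Analysis and Proofs

This section defines three tradeoff curves, states the results, and proves all upper bounds. Logarithms are in base two.

### 2.1 Mathematical Assumptions

#### 2.1.1 Ingredient 1: Language

A language is a stationary process $W=(w_t)_{t\in\mathbb Z}$ over at most $2^V$ words, where $V$ is a positive integer. We write $S_\infty=\mathrm H[w_t|w_{<t}]$ and $I_t=\mathrm I[w_t:w_0|w_{1\dots t-1}]$. A memory of $K$ bits has at most $2^K$ states.

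#### 2.1.2 Ingredient 2: Speakers Who Plan

A speaker has a finite state set $\mathcal M$ and a kernel $q(w,m'|m)$. In state $m$, she utters $w$ and moves to $m'$ with this probability. The new state need not be determined by $m$ and $w$, so she can make a choice now and reveal it later. This is our formalization of a production target. Put

$$Q(w_{1\dots n})=\sum_{m_1,\dots,m_{n+1}}\ \prod_{t=1}^n q(w_t,m_{t+1}|m_t).$$

Then $Q/|\mathcal M|$ is her output distribution from a uniform initial state. Since $Q(xy)\le Q(x)Q(y)$, Fekete's lemma shows that her cross-entropy rate exists and satisfies

$$S_q:=\lim_n\tfrac1n\mathbb E[-\log Q(w_{1\dots n})]=\sup_n\tfrac1n\mathbb E[-\log Q(w_{1\dots n})].\tag{1}$$

The difference $S_q-S_\infty$ is the Kullback–Leibler divergence per word between the language and her productions. Let $S_{\rm prod}(K)$ be the infimum of $S_q$ over speakers with $K$ bits.

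#### 2.1.3 Ingredient 3: Listeners

Following Hahn et al., a listener is a state process $m_t$, jointly stationary with $W$, that obeys a deterministic update $m_{t+1}=M(m_t,w_t)$. His surprisal is $\mathrm H[w_t|m_t]$. Let $S_{\rm comp}(B)$ be its infimum over listeners with $B$ bits.

Their No Mindreading condition, $m_t\perp w_{\ge t}\mid w_{<t}$, holds automatically. For $i\ge0$, the state $m_{ik}$ is a function of $m_0$ and $w_{<ik}$. Stationarity and the chain rule therefore give

$$n\,\mathrm I[m_0:w_{0\dots k-1}|w_{<0}]\le \mathrm I[m_0:w_{0\dots nk-1}|w_{<0}]\le B$$

for all $n,k$. Letting $n\to\infty$ proves the condition.

#### 2.1.4 Ingredient 4: Markers

A *marking* of $W$ is a stationary process $(a_t,w_t)$, with markers $a_t$ in a finite set, whose entropy rate is still $S_\infty$. Markers may depend on future words. A listener for the marked language reads the pairs $(a_t,w_t)$ and incurs surprisal $\mathrm H[a_t,w_t|m_t]$. Let $S_{\rm mark}(B)$ be the infimum over all markings and all listeners with $B$ bits.

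### 2.2 Statement of the Theorems

**Theorem 1 (Marking Theorem).** *For every language and all positive integers $K,b,L$,*

$$S_{\rm mark}(B)\le S_{\rm prod}(K)+\frac{\log(4LK+8)}{Lb}\tag{2}$$

*whenever*

$$B\ge K+(b-1)V+\log(2KLb)+\mathbf 1_{L>1}\,(LK+1).\tag{3}$$

Taking $L=1$ and $b=\lceil\varepsilon^{-1}\log(4K+8)\rceil$ gives the first result of the Overview.

**Theorem 2 (Worst-Case Gaps).** *There are absolute constants $c,C>0$ with the following property. Let $K,B,V$ be positive integers with $CK\le B\le2^{K/C}$, and put $G=KV/(B+V)$. Then*

$$cG\ \le\ \sup_W\,[S_{\rm comp}(B)-S_{\rm prod}(K)]\ \le\ 2G,\tag{4}$$

$$\frac{cG}{B\log^2B}\ \le\ \sup_W\,[S_{\rm mark}(B)-S_{\rm prod}(K)]\ \le\ \frac{256\,G\log B}{B},\tag{5}$$

*where $W$ ranges over languages with at most $2^V$ words. The upper bounds do not require $B\le 2^{K/C}$.*

For large vocabularies, marking can save an exponential amount of memory. If $V\ge B=\lfloor2^{K/C}\rfloor$ and $K$ is large, then by (4) an unmarked listener can lose order $K$ bits per word. By Theorem 1 with $b=L=1$, a marked listener with only $K+\log2K$ bits loses at most $\log(4K+8)$.

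### 2.3 Order of the Curves and Left-Right Invariance

**Proposition 3.** *For every language and every $B$:*

*(a) $S_\infty\le S_{\rm prod}(B)\le S_{\rm mark}(B)\le S_{\rm comp}(B)$.*

*(b) If $B\le\sum_{t\le T}tI_t$, then $S_{\rm prod}(B)\ge S_\infty+\sum_{t>T}I_t$.*

*(c) Reversing the language changes neither $S_{\rm prod}(B)$ nor $S_{\rm mark}(B)$.*

*Proof.* Gibbs' inequality and (1) give, for every speaker,

$$TS_\infty+\sum_t\min(t,T)I_t=\mathrm H[w_{1\dots T}]\le TS_q+\log|\mathcal M|.\tag{6}$$

This proves (b) and, as $T\to\infty$, the first inequality in (a). Constant markers give the last inequality.

For the middle inequality, take a marked listener and define $q(w,m'|m)=P(w_0=w,m_1=m'|m_0=m)$. Keeping only the actual state sequence in the sum defining $Q$ gives

$$S_q\le\mathrm H[w_0,m_1|m_0]\le \mathrm H[a_0,w_0|m_0].\tag{7}$$

For (c), first mix a speaker's kernel with the uniform kernel, giving the latter weight $\eta$. This raises $S_q$ by at most $-\log(1-\eta)$, and the state chain now has a positive stationary distribution $\pi$. The kernel $\tilde q(w,m|m')=\pi(m)q(w,m'|m)/\pi(m')$ gives each reversed text the same probability up to a bounded factor. Let $\eta\to0$.

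Next take a marked listener, and set $\tilde w_t=w_{-t}$, $\tilde a_t=m_{-t}$ and $\tilde m_t=m_{1-t}$. Then $\tilde m_{t+1}=\tilde a_t$, so this is a listener. The new markers add no entropy rate, because $m_{1\dots n}$ is determined by $m_1$ and the original marked words. Since $\mathrm H[m_0]=\mathrm H[m_1]$, the new surprisal is

$$\mathrm H[m_0,w_0|m_1]=\mathrm H[m_1,w_0|m_0]\le\mathrm H[a_0,w_0|m_0].$$

In both cases, reversing a second time gives equality. □

**Other Encodings** Inequality (7) uses neither the redundancy of the markers nor the finiteness of their alphabet. Suppose the text is conveyed in some other code, from which a listener reconstructs it word by word. Let $a_t$ be the code symbols he consumes to obtain $w_t$. If the joint process is stationary, (7) applies to it. So no such recoding beats $S_{\rm prod}(B)$, and marking is optimal among them up to the overheads in Theorem 1.

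### 2.4 Proof of the Marking Theorem

The listener will simulate the speaker, and the markers will resolve her hidden choices. Naming those choices outright is wasteful, since many sequences of choices can yield the same text. Each marker therefore selects from a random list, and the selection takes all later lists into account. Random codes of this shape go back to trellis source coding (Viterbi and Omura, 1974). The next lemma is a variant of one-shot channel simulation (Harsha et al., 2010; Li and El Gamal, 2018).

**Lemma 4.** *Let $F\ge0$ be a function on a finite set. Draw $\theta_1,\dots,\theta_N$ independently from a distribution under which $F$ has mean $\bar F>0$. Put*

$$\Gamma=\max\Big\{\frac{\max F}{N},\ \max_{i\le N}\frac{F(\theta_i)}{i}\Big\}.$$

*Then $\mathbb E[\bar F/\Gamma]\le2$.*

*Proof.* Fix $u>0$ and put $y=\bar F/u$. If $y\le\max F/N$, then $\Gamma<y$ is impossible. Otherwise $F/y<N$ everywhere, and

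$$P(\Gamma<y)\le\prod_{i\le N}\big(1-P(F\ge iy)\big)\le\exp(-\mathbb E\lfloor F/y\rfloor)\le e^{1-u}.$$

Hence $\mathbb E[\bar F/\Gamma]\le\int_0^\infty\min(1,e^{1-u})\,du=2$. □

*Proof of Theorem 1.* Fix a speaker with $K$ bits and finite $S_q$. Cut the text into *passages* of $T=2KLb$ words, using a uniform offset independent of $W$. Each passage has $2K$ *blocks*, and each block has $L$ *segments* of $b$ words. Factor the speaker's probability of uttering a segment $\sigma$ and ending in state $m'$ as

$$p(\sigma|m)\,p(m'|m,\sigma).$$

If the first factor is zero, choose the distribution in the second arbitrarily.

**Plans and Codebooks** A *plan* $\theta$ consists of $L$ functions. The $l$-th maps a state and a segment to a new state, and is used at the end of the $l$-th segment of a block. In a *random plan*, all function values are independent, with laws $p(\cdot|m,\sigma)$. A plan is *constant* if all its functions are constant. There are $N=|\mathcal M|^L$ constant plans.

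For each of the $2K$ block positions, draw an independent codebook with $2N$ entries. It lists $N$ independent random plans, the $i$-th with weight $1/(iZ)$, and all constant plans, each with weight $1/(NZ)$. The weights sum to one for

$$Z=1+\sum_{i\le N}1/i\le 2+LK.$$

**The Listener** The first word of a passage carries a marker naming an initial state. In each block, the last word of the first segment carries a marker naming a codebook entry. Other markers are blank.

The listener predicts the initial state uniformly, and predicts entries by their weights. While simulating state $m$, he predicts words using $p(\cdot|m)$, conditioned on the part of the segment already heard. At the end of each segment he updates $m$ by the named plan.

He stores $m$, at most $b-1$ words, and his position in the passage. If $L>1$, he also stores the entry. If $L=1$, he uses it immediately. The right side of (3) bounds this memory.

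**Choosing the Markers** Fix a passage $x$ with $Q(x)>0$. Let $\beta_r(m)$ be the speaker's probability of uttering blocks $r+1,\dots,2K$ from state $m$. Let $\gamma_r(m)$ be the listener's probability of these blocks and their entries, starting from $m$ and maximized over the entries. Both equal one at $r=2K$. We claim that, whenever $\beta_r(m)>0$,

$$\mathbb E_{\rm codebooks}\big[\beta_r(m)/\gamma_r(m)\big]\le(2Z)^{2K-r}.\tag{8}$$

We argue by downward induction, and first condition on the codebooks after block $r+1$. Run a plan $\theta$ on that block's segments $\sigma_1,\dots,\sigma_L$, starting from $m^{(0)}=m$. It produces states $m^{(1)},\dots,m^{(L)}$. Define

$$F(\theta)=\gamma_{r+1}(m^{(L)})\prod_{l=1}^Lp(\sigma_l|m^{(l-1)}).$$

Every state sequence is produced by some constant plan, so the codebook contains a maximizer of $F$. Thus $\gamma_r(m)\ge\Gamma/Z$, with $\Gamma$ as in Lemma 4.

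Let $A(m,m')$ be the speaker's probability of uttering the block and ending in $m'$. For a random plan,

$$\bar F=\sum_{m'}A(m,m')\gamma_{r+1}(m'),\qquad\text{while}\qquad\beta_r(m)=\sum_{m'}A(m,m')\beta_{r+1}(m').$$

The probability vector $\nu(m')=A(m,m')\beta_{r+1}(m')/\beta_r(m)$ does not depend on the codebooks. By induction, $\gamma_{r+1}>0$ almost surely on its support. Convexity of $u\mapsto1/u$ gives

$$\frac{\beta_r(m)}{\bar F}\le\sum_{m':\,\nu(m')>0}\nu(m')\frac{\beta_{r+1}(m')}{\gamma_{r+1}(m')}.$$

Lemma 4 bounds the conditional mean of $\bar F/\gamma_r(m)$ by $2Z$. Multiplying the two bounds and averaging over the later codebooks proves (8).

Now mark $x$ with a state satisfying $\beta_0(m)\ge Q(x)/|\mathcal M|$, and with the entries attaining $\gamma_0(m)$. By (8) and Jensen's inequality, the listener's log loss on the marked passage, averaged over codebooks, is at most

$$-\log Q(x)+2K+2K\log(2Z).$$

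Average over $x$ and apply (1). Some fixed choice of codebooks then has loss per word at most $S_q+\log(4Z)/(Lb)$. The conditional entropy $\mathrm H[a_t,w_t|m_t]$ is no larger.

Markers and states are functions of the offset and of the words in the current passage. The joint process is therefore stationary, and its entropy rate is $S_\infty$. Taking the infimum over speakers proves (2). □

### 2.5 Consequences

*Proof of the upper bounds in Theorem 2.* Put $T=\lfloor B/V\rfloor+1\ge(B+V)/(2V)$. A listener who stores the last $T-1$ words has surprisal at most $\mathrm H[w_{1\dots T}]/T$. By (6), this is at most $S_{\rm prod}(K)+2G$. This is the window argument of Sharan et al. (2018).

For (5), apply Theorem 1 with

$$L=\Big\lfloor\frac B{16K}\Big\rfloor\ge\frac B{32K},\qquad b=\Big\lfloor\frac B{4V}\Big\rfloor+1\ge\frac{B+V}{8V}.\tag{9}$$

For $C\ge64$, condition (3) holds with at least $3LK$ bits to spare, and $4LK+8\le B$. □

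**Corollary 5 (Power Laws).** *If $S_{\rm prod}(B)-S_\infty\sim\kappa B^{-\alpha}$ as $B\to\infty$, with $\kappa>0$ and $0<\alpha<1$, then also $S_{\rm mark}(B)-S_\infty\sim\kappa B^{-\alpha}$.*

*Proof.* Use Theorem 1 with $L=1$, $b=\lceil B^{(1+\alpha)/2}\rceil$ and $K=\lfloor B\rfloor-2bV$. Then $K\sim B$, and the error in (2) is $o(B^{-\alpha})$. Proposition 3(a) supplies the other direction. □

**Corollary 6 (Binary Markers).** *If $B\ge CKV$, the upper bound in (5) holds with markers $a_t\in\{0,1\}$.*

*Proof.* Use the parameters (9), so that $b\ge3K$. The markers of a block, including any initial state, can be written with $3LK$ bits. Spell them out over the preceding block, one bit per word, padding with zeros. The listener's distribution for these markers does not depend on the text, so predicting them bit by bit costs the same. He collects them in his spare $3LK$ bits. □

**Word Order as Marking** Suppose each unit $w_t$ is a pair of words from disjoint classes, for instance words with different case endings, and the pair may be uttered in either order. The order is then a binary marker. For such languages, Corollary 6 achieves the bound by reordering alone.

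## 3 Examples Giving the Lower Bounds

This section constructs two artificial languages that prove the lower bounds in Theorem 2. We assume $CK\le B\le2^{K/C}$ with $C$ sufficiently large. Thus $B$, $B/K$ and $K/\log B$ are all large.

Both languages concatenate independent, identically distributed units of fixed length, with a uniform offset. Each field of a sentence is written in $V$-bit words, and its last word is padded with zeros.

Given a listener and a marking, we adjoin the offset by drawing it from its conditional law given $W$. This preserves stationarity, and No Mindreading applies to the text with positions attached. Conditioning on the offset cannot increase average surprisal, so we condition on it throughout.

### 3.1 Unmarked Listeners

This example follows the idea of Hahn et al. (2020, Section 2.2), with the standard information bound for the index problem (cf. Kremer et al., 1999).

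**Defining the Process** Let $h=\lfloor K/2\rfloor$, and let $J$ be the least power of two with $Jh\ge2B$. A sentence has three fields: a table of $J$ independent uniform $h$-bit strings $x_1,\dots,x_J$, a uniform index $j$, and a copy of $x_j$. Its length is $n_w\le6(B+V)/V$ words.

**The Speaker** She chooses $j$ in advance and stores $j$, $x_j$ and her position. This takes $h+O(\log B)\le K$ bits, so $S_{\rm prod}(K)=S_\infty=(Jh+\log J)/n_w$.

**The Listener** Let $m$ and $m'$ be his states before and after the table. By No Mindreading, the table is independent of $m$, and $j$ is independent of the table and $m'$ jointly. His surprisal per sentence is therefore at least

$$\mathrm H[x_{1\dots J}|m]+\mathrm H[j,x_j|m']=Jh+\log J+\frac1J\sum_i\mathrm H[x_i|m'].$$

The last term is at least $(Jh-B)/J\ge h/2$. Dividing by $n_w$ proves the lower bound in (4).

**Corollary 7 (Asymmetry without Marking).** *Let $S^{\rm rev}_{\rm comp}$ be the listener's curve for the reversed language. In the range of Theorem 2,*

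$$cG\le\sup_W\,[S_{\rm comp}(B)-S_{\rm comp}^{\rm rev}(K)]\le2G.$$

*Proof.* Proposition 3 gives $S_{\rm prod}(K)\le S^{\rm rev}_{\rm comp}(K)$, so (4) gives the upper bound. In the reversal of the example, the copy and the index come first. A listener who stores them and his position attains $S_\infty$ with $K$ bits. □

### 3.2 A Language That Is Hard to Mark

The second language has two regimes. In one, the speaker can produce each sentence in exactly one way. In the other, she can produce it in $2^h$ ways. She does equally well without knowing the regime. We show that a nearly optimal listener's states and log losses must reveal the regime, and that this information costs surprisal.

**Parameters** Let $s$ be the least power of four with $s\ge B^5$. Put

$$d=s^{12},\qquad h=\Big\lfloor\frac K{8\log d}\Big\rfloor,\qquad L=\Big\lceil\frac{120B}h\Big\rceil.$$

Then $h=\Theta(K/\log B)$, $h\ge8$ and $L\le16B$.

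**Sentences** A sentence has two fields. They list the coefficients of a polynomial $f$ over $\mathbb F_d$ and a polynomial $g$ over $\mathbb F_{d^2}$, both of degree below $9B$, in fixed bases over $\mathbb F_2$. A sentence has $n=27B\log d$ bits and $n_w\le2+n/V$ words. Write $\mu$ for the uniform distribution on sentences or on either field. Under $\mu$, the values of either polynomial at any $9B$ distinct points are independent and uniform.

Choose $hs$ elements of $\mathbb F_d$, called *coordinates*, and divide them into $h$ groups of size $s$. Identify $\mathbb F_d\times\mathbb F_d$ with $\mathbb F_{d^2}$ by any bijection, and fix $O\subset\mathbb F_{d^2}$ of density $1/s$. A *location* $(i,y)$ is *open* if $g(i,y)\in O$. A coordinate $i$ is a *hit* if $(i,f(i))$ is open. Let $N_l$ count the hits in group $l$. For $z\in\{1,2\}$, define

$$F_z=\{(f,g):N_1=\dots=N_h=z\}.$$

These sets are nonempty by Lemma 8 below.

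**Defining the Process** The language consists of independent *episodes*. For each episode, draw $z$ uniformly from $\{1,2\}$, and then draw $L$ sentences independently and uniformly from $F_z$.

**The Speaker** For each sentence, she picks one coordinate $i$ uniformly from each group. She utters a uniform $f$. She then utters a uniform $g$, conditioned on her $h$ locations $(i,f(i))$ being open.

Polynomial evaluation is $\mathbb F_2$-linear in the coefficient bits. To sample the next word, she therefore needs only her position, her chosen coordinates, and the partial sums of $f(i)$ and $g(i,f(i))$. This takes at most $4h\log d+\log n\le K$ bits.

The conditioning event has probability $s^{-h}$, so she utters $(f,g)$ with probability $2^{-n}N_1\cdots N_h$. On $F_z$ this equals $2^{-n}z^h$. Hence

$$S_{\rm prod}(K)\le\frac{n-h/2}{n_w}.\tag{10}$$

### 3.3 A Bound for Product Sets

The speaker gives each $F_z$ probability about $e^{-h}$. We show that no large product set does appreciably better. The proof combines the partition method of Göös et al. (2016, 2017) with truncated inclusion–exclusion under limited independence (Even et al., 1992).

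**Lemma 8.** *For $z\in\{1,2\}$, all sets $X$ of polynomials $f$, and all sets $Y$ of polynomials $g$,*

$$\mu(F_z)\ge(ze)^{-h}(1-B^{-2}),\tag{11}$$

$$\mu\big(F_z\cap(X\times Y)\big)\le e^{-h}(1+B^{-2})\,\mu(X)\mu(Y)+2^{-5B}.\tag{12}$$

*Proof.* **Polynomial Bounds** Let $D=\log s$. This is even, and $h(D+3)\le B$. For $a\in\{0,1,2\}$, put

$$u_a(N)=\sum_{k=0}^D(-1)^k\binom{a+k}a\binom N{a+k},\qquad v_a(N)=\binom{a+D+1}a\binom N{a+D+1}.$$

The value $u_a(N)$ is zero for $N<a$, one for $N=a$, and $\binom Na\binom{N-a-1}D$ for $N>a$. Pascal's identity thus gives

$$0\le u_a(N)-\mathbf 1_{N=a}\le v_a(N).\tag{13}$$

If $N$ is binomial with at most $s$ trials and success probability $1/s$, then $\mathbb E\binom Nk\le1/k!$. In that case $\mathbb Ev_a(N)\le1/(D+1)!\le1/s$.

**Proof of (11)** By (13) and telescoping,

$$\mathbf 1_{F_z}\ge\prod_lu_z(N_l)-\sum_lv_z(N_l)\prod_{l'\ne l}u_z(N_{l'}).$$

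The right side has degree at most $B$ in the hit indicators, which are $9B$-wise independent under $\mu$. We may therefore compute its mean as if they were independent. This mean is at least $\bar u^h(1-h/(s\bar u))$, where

$$\bar u:=\mathbb Eu_z(N_1)\ge P\big(\mathrm{Bin}(s,1/s)=z\big)=\tfrac1z(1-1/s)^{s-1}\ge\tfrac1{ze}.$$

This proves (11).

**Partitioning the Sets** We remove pieces from $X$ for as long as the remainder $X_0$ has $\mu(X_0)\ge2^{-6B}$. Choose a set $I$ of at most $9B$ coordinates, as large as possible, for which some values $y_I$ satisfy

$$\mu(f|_I=y_I\mid X_0)\ge d^{-|I|/2}.$$

The empty set qualifies. Independence gives $2^{-6B}d^{-|I|/2}\le d^{-|I|}$, so $|I|\le B$. Remove the piece $X'=\{f\in X_0:f|_I=y_I\}$. By maximality,

$$\mu(f|_T=y_T\mid X')\le d^{-|T|/2}\tag{14}$$

for all $y_T$ and all coordinate sets $T$ disjoint from $I$ with $|T|\le B$.

For each $X'$, split $Y$ into at most $2^B$ pieces $Y'$ according to which locations $(i,y_i)$ with $i\in I$ are open. Discard the pieces with $\mu(Y')<2^{-7B}$, and discard the final remainder of $X$. The discarded part of $X\times Y$ has measure at most $2\cdot2^{-6B}\le2^{-5B}$. It remains to bound the density of $F_z$ in each retained $X'\times Y'$.

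**Correlations Are Small** Put $\xi(i,y)=s\,\mathbf 1_{(i,y)\text{ open}}-1$ and $\xi_i=\xi(i,f(i))$. For $T$ disjoint from $I$ with $1\le t=|T|\le B$, we claim

$$\Big|\mathbb E\Big[\prod_{i\in T}\xi_i\ \Big|\ X'\times Y'\Big]\Big|\le s^{-t}.\tag{15}$$

Let $\phi(g)$ be the mean of this product over $f\in X'$. Let $r$ be the least even integer with $r\ge7B/t$, so that $rt\le9B$. Expand $\mathbb E_\mu\phi^r$ using independent uniform $f_1,\dots,f_r\in X'$. Each term involves at most $9B$ locations, so its mean over $g$ vanishes if some location occurs exactly once.

In every other term, at least $rt/2$ pairs $(p,i)$ are *repeats*, meaning that $f_p(i)\in\{f_1(i),\dots,f_{p-1}(i)\}$. Apply (14) to $f_1,\dots,f_r$ in turn. Any specified $rt/2$ pairs are all repeats with probability at most $(r/\sqrt d)^{rt/2}$. There are at most $2^{rt}$ ways to specify them, and $|\xi|\le s$. Hence

$$\mathbb E_\mu\phi^r\le(2s)^{rt}(r/\sqrt d)^{rt/2}.$$

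Hölder's inequality now gives

$$\mathbb E\big[\,|\phi|\ \big|\ Y'\big]\le(2^{7B}\,\mathbb E_\mu\phi^r)^{1/r}\le(4s\sqrt r\,d^{-1/4})^t\le s^{-t},$$

which proves (15).

**Proof of (12)** On $X'\times Y'$, the hits in $I$ are fixed. Let $N'_l$ count the other hits in group $l$. Either $F_z$ misses this set, or it is the event that $N_l'=a_l$ for all $l$, for certain $a_l\in\{0,1,2\}$. In the latter case, (13) gives $\mathbf 1_{F_z}\le\prod_lu_{a_l}(N_l')$.

Expand each factor as a multilinear polynomial in the $\xi_i$, writing each hit indicator as $(1+\xi_i)/s$. The absolute coefficients of $\binom{N_l'}k$ sum to at most $2^k/k!$. Those of $u_{a_l}(N'_l)$ therefore sum to at most $2e^2<15$.

The constant coefficient is the mean of $u_{a_l}$ under a binomial law with between $s-B$ and $s$ trials. By (13), it is at most $(1-1/s)^{s-B-2}+1/s$. Multiplying out and using (15),

$$\mu(F_z\mid X'\times Y')\le\Big((1-1/s)^{s-B-2}+\frac{16}s\Big)^h\le e^{-h}\big(1+O(B^2/s)\big).$$

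Since $s\ge B^5$, summing over the pieces proves (12). □

### 3.4 Lower Bound for Marked Listeners

*Proof of the lower bound in (5).* Fix any marking of the language of Section 3.2, and any listener with $B$ bits and surprisal $S$. Let $x_j=(f_j,g_j)$ be the $j$-th sentence. Let $\sigma_j$ and $\sigma'_j$ be the listener's states before $f_j$ and before $g_j$. Using the true conditional probabilities, define

$$\ell_j=-\log P(f_j,\sigma_j'|\sigma_j)-\log P(g_j,\sigma_{j+1}|\sigma_j').\tag{16}$$

The state after a field is determined by the state before it and its marked words. By the chain rule, the first episode satisfies $\sum_{j\le L}\mathbb E\ell_j\le Ln_wS$. With $z$ the regime of that episode, put

$$\Delta=\sum_{j\le L}\ell_j-L(n-h\log z).$$

We will show that $\mathbb E\Delta\ge1/4$. Together with (10), this gives

$$S-S_{\rm prod}(K)\ge\frac1{4Ln_w}\ge\frac{c\,KV}{B(B+V)\log^2B},$$

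as required. Suppose, then, that $\mathbb E\Delta<1/4$.

**Labels** Let $k_j,k_j'$ be the integer parts of the two nonnegative terms in (16). The *label* of sentence $j$ is $\Lambda_j=(\sigma_j,\sigma_j',k_j,\sigma_{j+1},k_j')$. It determines a number and a product distribution:

$$r_j=-\log P(\sigma_j',k_j|\sigma_j)-\log P(\sigma_{j+1},k_j'|\sigma_j'),$$

$$R_j(f,g)=P(f_j=f\mid\sigma_j,\sigma_j',k_j)\,P(g_j=g\mid\sigma_j',\sigma_{j+1},k_j').$$

The integer parts are functions of the variables in their respective terms, so

$$\ell_j=r_j-\log R_j(x_j).\tag{17}$$

Each factor of $R_j$ varies by at most a factor of two on its support.

Call a label *good* if $k_j,k_j'\le n+2B$ and $\mu(\operatorname{supp}R_j)\ge2^{-4B}$. A field and a state together have at most $2^{n+B}$ values, so the first condition fails with probability at most $2\cdot2^{-B}$. At most $2^{3B}(n+2B+1)^2$ labels satisfy it. By (11), the law of $x_j$ has density at most $2(2e)^h$ with respect to $\mu$. Since $x_j\in\operatorname{supp}R_j$ almost surely, a union bound gives

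$$P(\Lambda_j\text{ is not good})\le2^{-B/2}.\tag{18}$$

For a good label, $R_j$ has density at most $4\cdot2^{4B}$. Write the density of each factor as an integral of indicators of its level sets, and apply (12). This gives $R_j(F_z)\le e^{-h}(1+B^{-2})+4\cdot2^{-B}$. Put $q_z=z^h\mu(F_z)$ and $\delta=5B^{-2}$. By (11), every good label satisfies

$$R_j(F_z)\le2^\delta q_z\qquad(z=1,2).\tag{19}$$

**The Labels Reveal the Regime** Let $\mathcal G$ be the event that all $L$ labels in the episode are good. Given $z$, any particular sequence of sentences and labels has probability at most $|F_z|^{-L}$. Sum over all sentences in $F_z$ and all consistent sequences of good labels. By (17) and (19),

$$\mathbb E[2^{-\Delta}\mathbf 1_{\mathcal G}\mid z]\le\sum_{\Lambda_1,\dots,\Lambda_L}\prod_j2^{-r_j}\frac{R_j(F_z)}{q_z}\le2^{B+\delta L}.$$

The last step uses that the products $\prod_j2^{-r_j}$ sum to at most one for each initial state.

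Let $\Delta^-$ be the negative part of $\Delta$. Jensen's inequality gives $\mathbb E[\Delta^-\mathbf 1_{\mathcal G}]\le\log(1+2^{B+\delta L})\le B+1$. Also $\Delta^-\le nL$ always, so (18) yields $\mathbb E\Delta^-\le B+2$. Thus

$$\mathbb E|\Delta|=\mathbb E\Delta+2\mathbb E\Delta^-\le3B.$$

Since $hL\ge120B$, Markov's inequality shows that $|\Delta|<hL/4$ with probability at least $0.9$. On that event:

- if $z=1$, then $\sum_j(k_j+k_j')>nL-hL/4-2L\ge nL-hL/2$;
- if $z=2$, then $\sum_j(k_j+k_j')<nL-3hL/4$.

So the labels determine $z$ with error probability at most $0.1$. By Fano's inequality,

$$\mathrm I[\Lambda_{1\dots L}:z]\ge1/2.\tag{20}$$

**Revealing the Regime Costs Surprisal** Consider $J$ consecutive episodes, with sentences $\mathbf x$, labels $\boldsymbol\Lambda$ and regimes $\mathbf z$. The regimes are independent, so (20) gives $\mathrm I[\boldsymbol\Lambda:\mathbf z]\ge J/2$. The chain rule gives

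$$\sum_{j\le JL}\mathbb Er_j\ge\mathrm H[\boldsymbol\Lambda]-B.\tag{21}$$

Let $z$ denote the regime of sentence $j$. Apply Gibbs' inequality to $R_j(\cdot|F_z)$. Then use (19) for good labels, and use (18) together with $-\log q_z\le2h$ for the others. We obtain

$$\begin{aligned}\mathbb E[-\log R_j(x_j)]&\ge\mathrm H[x_j|\Lambda_j,z]+\mathbb E[-\log R_j(F_z)]\\&\ge\mathrm H[x_j|\Lambda_j,z]+\mathbb E[-\log q_z]-2\delta\\&=\mathrm H[x_j|\Lambda_j,z]-\mathrm H[x_j|z]+n-h/2-2\delta.\end{aligned}\tag{22}$$

Sum (22) over $j$ and add (21). The sentences are independent given $\mathbf z$, so (17) gives

$$\begin{aligned}J\,\mathbb E\Delta&\ge\mathrm H[\boldsymbol\Lambda]-\mathrm I[\mathbf x:\boldsymbol\Lambda|\mathbf z]-B-2\delta JL\\&\ge\mathrm I[\boldsymbol\Lambda:\mathbf z]-B-2\delta JL.\end{aligned}$$

Letting $J\to\infty$, we get $\mathbb E\Delta\ge1/2-2\delta L>1/4$. This contradiction completes the proof of Theorem 2. □

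## 4 Limits of the Results

**Measure of Memory** Hahn et al. charge the entropy of the state, whereas we charge the logarithm of the number of states. Our listeners meet their budget as well, but Theorem 2 does not establish its lower bounds for an entropy budget. For a planning speaker, the entropy of her own state process would be a degenerate cost. She could run a large machine with tiny probability and a trivial one otherwise, without increasing her cross-entropy rate.

**Sharpness** The two sides of (5) differ by a factor of order $\log^3B$. The lower bound uses a speaker who only approximates the language. We do not determine the worst-case marked gap among languages that a $K$-bit speaker produces exactly.

**Form of the Markers** The codebooks may be exponentially large, and choosing the markers for a given text requires looking ahead through a passage. We charge for neither. The results describe what marking can achieve. Whether the particles and order alternations of natural languages come close to this is an empirical question.
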